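# Lower Bounds for Randomized Performance Improvement in Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

A point robot travels back and forth between a start $s$ and a target $t$ at distance $n$. The plane contains unknown axis-parallel rectangles, which the robot senses only by touch. Blum and Chalasani showed that the best deterministic competitive ratio over $k\le n$ trips is $\Theta(\sqrt{n/k})$, and asked whether randomization can do better.

We prove two limits on randomized strategies in their model, against an oblivious adversary. Let $L$ be the length of the shortest path, and let $\tilde\Omega$ hide powers of $\log\log n$. First, the competitive ratio of the first trip is $\tilde\Omega(\log^{5/2}n)$. To our knowledge, earlier lower bounds were at most logarithmic. Second, for $1\le\alpha\le c_0\sqrt{\log n/\log\log n}$, where $c_0>0$ is a constant, a robot can be forced, with probability at least $1/2$, to walk $\tilde\Omega(L\log^4 n/\alpha)$ before it completes a trip of length at most $\alpha L$. Hence a constant average ratio requires $\tilde\Omega(\log^4 n)$ trips.

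The key idea is a way of drawing nested two-armed bandit problems in the plane so that positions do not reveal which arms are better.

## 1 Introduction

Suppose you commute through a city for which you have no map. Each day you may spend some effort looking for a better route. If your choices are predictable, a malicious planner can keep the good route away from you for a long time. Now suppose you may toss coins, and the city is built before you toss them. How good can your first journey be? How many journeys must pass before your average is within a constant factor of the best route?

We study these questions in the setting of Blum and Chalasani [2]. The obstacles are non-overlapping axis-parallel rectangles with integer corners. The robot knows its own position and that of the target, and it learns about an obstacle by touching it. The fence-tree algorithm of [2] searches a distance $O(L\sqrt{nk})$ and finds a path of length $O(L\sqrt{n/k})$. This tradeoff between search and quality gives the optimal deterministic ratio for $k$ trips.

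The matching lower bound in [2] simulates the robot and then deletes every obstacle it did not touch. That argument says nothing about a robot that tosses coins, and [2] leaves the randomized problem open. We give lower bounds both for the first trip and for the tradeoff.

### 1.1 Results and performance measures

The *cumulative ratio* for $k$ trips is the worst case, over scenes, of the robot's expected total distance divided by $kL$. Our first result (Theorem 7) is that every randomized strategy has one-trip ratio

$$\Omega\!\left(\frac{\log^{5/2}n}{(\log\log n)^{17/2}}\right).$$

By itself, this leaves open that the robot learns a nearly optimal path during its first trip at no extra cost. Our second result (Theorem 12) gives a larger lower bound on the search needed to find a good path. It implies that the cumulative ratio for $k$ trips is

$$\Omega\!\left(\min\left\{\sqrt{\frac{\log n}{\log\log n}},\ \frac{\log^2 n}{\sqrt k\,(\log\log n)^5}\right\}\right).$$

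Both results hold whether the target is a point or a wall, and both allow unlimited memory and backtracking. Our scenes use two freedoms of the model in [2]: the robot may pass between obstacles that touch, and $L$ may be much larger than $n$. We do not treat robots with vision, and we do not claim that the exponents are tight.

### 1.2 Main ideas and the basic construction

The one-trip scene is recursive. At each level the route divides into two lanes, each a long sequence of smaller scenes. One lane holds slightly fewer of them, by a fraction of about $\varepsilon$. Noise shared by the lanes hides which one, unless the robot changes lanes about $\varepsilon^{-2}$ times. Ignoring powers of $\log\log n$, there is room for $1/\varepsilon\approx\log n$ levels.

Changing lanes should be expensive, so the lanes should be far apart. However, the shortest path must also reach the better lane. We lead it there along a gentle slope $\theta$. The costs of slopes at different levels add in squares, so we can afford $\theta\approx\sqrt\varepsilon$.

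Consider a scene with optimum $\tau$ that costs the robot $\beta\tau$. Identifying the better lane costs about $\varepsilon^{-2}\theta\tau$ and saves about $\varepsilon\beta\tau$. This is unprofitable until $\beta\approx\varepsilon^{-5/2}$.

The difficulty is that slopes leak information. On a slope, the height of a lane records how many smaller scenes it has contained so far, and one visit to the other lane would reveal the difference. We therefore draw each part of a lane as a stack of identical parallel tracks in a fixed position. The shortest path drifts through the stack, while the stack keeps no record of the past.

For $k$ trips we use the one-trip scene as the building block of a second recursion. There the robot must survey many roads to find the one without an expensive gate. Each survey passes through new ground and so pays the one-trip ratio again.

### 1.3 Related work

For one trip, the deterministic ratio is $\Theta(\sqrt n)$ [13, 4]. Berman et al. [1] gave a randomized strategy with ratio $O(n^{4/9}\log n)$.

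The randomized lower bound quoted in [2] is $\Omega(\log\log n)$, due to Karloff, Rabani and Ravid [11]. Blum, Karloff, Rabani and Saks [3] proved $\Omega(\log p/\log\log p)$ for the related server problem on $p$ equally spaced points. Bubeck, Coester and Rabani [5] raised this to $\Omega(\log p)$ for every $p$-point metric. These are bounds for metrical task systems, where each task is shown in full and a ratio of $O(\log^2p)$ is always achievable [6]. Our larger exponent exploits the robot's limited sensing.

We borrow several ideas. The recursion with an opening, a divided middle and a closing, and the device of a price for giving up, come from the diamond-graph lower bound of [5]. The shared noise adapts the multi-scale random walk of Dekel, Ding, Koren and Peres [9], which has been extended to extra observations [7] and to task systems with predictors [8]. The addition of slopes in squares is familiar from Euclidean embeddings of diamond graphs [12]. Lemma 10 uses a standard direct-product argument; see Drucker [10].

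## 2 The model

The start is $s=(0,0)$. The target is either the point $(n,0)$ or the wall $x=n$. As in [2], a robot touching an obstacle is told where the nearest corner of that obstacle is. For a randomized strategy $R$, let $R^{(k)}(\mathcal S)$ be the total length of its first $k$ trips in the scene $\mathcal S$, and define

$$\rho(R,n,k)=\sup_{\mathcal S}\frac{\mathbb E\,R^{(k)}(\mathcal S)}{k\,L(\mathcal S)}.$$

All our scenes are *slit scenes*. Each *column* $[x-1,x]\times\mathbb R$ is filled by finitely many rectangles of width 1, stacked on one another. The boundary between two consecutive rectangles is a *slit*, and $y_p$ denotes the height of the slit $p$. The two outermost rectangles are so tall that the robot cannot get halfway along them within any distance we consider.

The robot therefore moves through slits and along the vertical lines between columns. On such a line, all it senses is the nearest slit in each of the two adjacent columns. A *sojourn* begins when the robot emerges from a slit onto a line, and ends when it next passes completely through a slit.

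**Conventions.** Each of our distributions is supported on finitely many scenes with rational slit heights. We stretch the vertical axis by an integer factor of at least $n$ that clears all denominators. All corners are then integral, and the horizontal motion of a left-to-right path is at most one unstretched unit. So from now on *length* means vertical length.

The final scenes begin and end with a single slit at height 0, and we append columns of that kind to reach width $n$. This handles both kinds of target. Since the scenes are random, it suffices to analyze deterministic robots. Throughout, $n$ is sufficiently large and logarithms are to base 2.

## 3 The One-Trip Lower Bound: Preliminaries

Let $h$ be a large integer, and put

$$\varepsilon=2^{-h},\qquad \sigma=\frac1{100h},\qquad K=\varepsilon^{-4}.$$

Let $m$ be the largest multiple of $2^h$ not exceeding $\sigma^2/(100h\varepsilon^3)$, and let $F=mK$. Let $\theta$ be the largest power of 2 not exceeding $\sqrt{\varepsilon/h}$. Thus $m=\Theta(\varepsilon^{-3}h^{-3})$.

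Consider a table with $m$ *slots* $a=1,\dots,m$ and two *lanes* $i=\pm1$. A pair $(a,i)$ is a *cell*. Divide the slots into $\varepsilon m$ intervals of length $2^h$. The *dyadic intervals* are these intervals and all those obtained from them by repeated halving.

Choose a *good lane* $\chi=\pm1$ uniformly. Choose independent $N(0,\sigma^2)$ variables $\zeta_I$ for the dyadic intervals and $\xi_{a,i}$ for the cells. The *value* of a cell is

$$X_{a,i}=1-\varepsilon\chi i+\sum_{I\ni a}\zeta_I+\xi_{a,i}.$$

Its *count* $c_{a,i}$ is obtained by clipping $X_{a,i}$ to $[1/2,3/2]$, multiplying by $K$ and rounding down. Let

$$\Delta_a=\sum_{a'\le a}\bigl(c_{a',\chi}-(1-\varepsilon)K\bigr).$$

**Fact 1.** *We have $\mathbb E|c_{a,i}/K-X_{a,i}|\le2\varepsilon^4$, and hence $|\mathbb E\Delta_m|\le2\varepsilon^4F$. With probability at least $1-\varepsilon^2$, every $|\Delta_a|$ is at most $\theta F$.*

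**Proof.** Given $\chi$, a value has variance $(h+2)\sigma^2\le1/(5000h)$. So both the probability of clipping and the expected amount clipped are below $\varepsilon^{10}$. Rounding changes $c_{a,i}/K$ by at most $\varepsilon^4$. This proves the first statement.

A partial sum of values in the good lane is Gaussian with variance at most $2^{h+1}m\sigma^2\le m/\varepsilon$. It deviates from its mean by $\theta m/2$ with probability at most $2\exp(-\theta^2m\varepsilon/8)=\exp(-\Omega(2^h/h^4))$. A union bound over these events and the clipping events proves the second statement. ∎

**Lemma 1.** *A player adaptively reveals the values of cells, one at a time, and ends with a set $V$ that meets every slot. Let $r(V)$ be the total number of maximal intervals of $V$ in the two lanes. Then*

$$\mathbb E\Bigl[\sum_{(a,i)\in V}\frac{c_{a,i}}K+r(V)\Bigr]\ge\Bigl(1-\frac\varepsilon3\Bigr)m.$$

**Proof.** We may assume the player is deterministic. Let $i_a$ be the lane revealed first in slot $a$, and let $o$ be the number of slots in which both lanes are revealed. The choice of $i_a$ is independent of $(\xi_{a,1},\xi_{a,-1})$, so $\mathbb E\xi_{a,i_a}=0$. By Fact 1, the left side is at least

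$$m-\varepsilon\sum_a\mathbb E[\chi i_a]-4m\varepsilon^4+\mathbb E[r+o/2].\tag{1}$$

If $\mathbb E[r+o/2]\ge\varepsilon m$, we are done. Otherwise $\mathbb E[r+o/2\mid\chi=\chi_0]<\varepsilon m$ for some sign $\chi_0$. We bound the Kullback–Leibler divergence of the transcript under $\chi_0$ from the transcript under $-\chi_0$.

For a fixed set $V$, let $\mathrm{KL}(V)$ be the divergence between the two Gaussian laws of its values. These laws have the same covariance. Hence the conditional divergence contributed by each revealed value depends only on which cells have been chosen, and not on the values seen. By the chain rule, the transcript divergence equals $\mathbb E[\mathrm{KL}(V)\mid\chi=\chi_0]$.

Now fix $V$. Put $f_a=1$ if $(a,1)\in V$, and $f_a=-1$ otherwise. The sequence $f$ changes sign at most $2r$ times, and each change lies inside at most $h$ dyadic intervals. So the slots can be partitioned into at most $\varepsilon m+2hr$ dyadic intervals on which $f$ is constant.

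On $V$, the effect of reversing $\chi$ can be reproduced by shifting $\zeta_I$ by $\pm2\varepsilon$ for each of these intervals, and shifting $\xi_{a,-1}$ by $\pm4\varepsilon$ in each doubly revealed slot. The data-processing inequality gives

$$\mathrm{KL}(V)\le\frac{2\varepsilon^2}{\sigma^2}(\varepsilon m+2hr+4o).$$

The transcript divergence is therefore at most $6h\varepsilon^3m/\sigma^2\le0.06$. By Pinsker's inequality, the total variation distance is below $1/4$. Thus $\mathbb E[\chi i_a]\le1/4$ for every $a$, and (1) gives the lemma. ∎

## 4 A Lower Bound for One Trip

We first define a layered graph that is hard to explore, and then draw it as a slit scene.

### 4.1 Skeletons

The *skeleton* $\Gamma_j$ is a random layered graph with a single node in each of its two end layers. The skeleton $\Gamma_0$ is a path of three nodes whose first edge has *toll* 1. Its second edge, and all edges added below, are free.

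A *chain* is a sequence of independent copies of $\Gamma_{j-1}$, each joined by an edge to the next. To build $\Gamma_j$, draw a table as in Section 3 and join the following in series:

1. a source node;
2. an *opening* chain of $F$ copies;
3. two parallel lanes, each a sequence of $m$ cells;
4. a *closing* chain of $F$ copies;
5. a sink node.

Cell $(a,i)$ is a chain of $c_{a,i}$ copies, followed by a *padding* path that makes it as long as a chain of $2K$ copies. All copies are independent. The number of layers of $\Gamma_j$ is fixed, and is at most $3(5F)^j$.

Define

$$\tau_j=\bigl((3-\varepsilon)F\bigr)^j,\qquad A_j=\bigl((3-\varepsilon/2)F\bigr)^j,\qquad D_j=\theta\tau_j.$$

These will measure the shortest path, the robot's cost and the distance between the lanes. Let $\ell$ be the largest integer with $A_\ell/\tau_\ell\le\theta m/10$. Then

$$\ell=O(h/\varepsilon),\qquad \frac{A_\ell}{\tau_\ell}\ge\frac{\theta m}{20},\qquad D_j\ge20KA_{j-1}\quad(1\le j\le\ell).\tag{2}$$

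An *explorer* starts at one end of a skeleton. From any node it has already visited, it may make either of two moves.

- A *step* follows an edge and costs its toll.
- A *$j$-jump* goes from a lane of a copy of $\Gamma_j$ to the same layer of the other lane, and costs $D_j$. It lands at the node obtained by choosing lane $+1$ in every smaller copy.

On visiting a node, the explorer learns the values of the cells containing it, at all levels. The game ends when the explorer visits the other end or *gives up*.

**Lemma 2.** *For $j\le\ell$, every explorer starting at either end of $\Gamma_j$ satisfies*

$$\mathbb E[\text{cost}]+2A_j\Pr[\text{gives up}]\ge A_j.$$

**Proof.** The case $j=0$ is immediate. Assume the lemma for $j-1$, and write $A=A_{j-1}$.

*Chains.* Consider the same game on a chain of $c$ copies. Let $p_g$ be the probability of crossing the first $g-1$ copies. Each copy is unexplored until it is reached, so the expected cost in copy $g$ is at least $Ap_g-2A(p_g-p_{g+1})$. Summing, and using $p_1=1$ and $p_g\ge p_{c+1}$, gives

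$$\mathbb E[\text{cost}]\ge cA-(c+1)A\Pr[\text{gives up}].\tag{3}$$

*Attempts.* The *pieces* of $\Gamma_j$ are its $2m$ cells and its opening and closing chains. If the first visit to a piece is made by a step, an *attempt* on that piece begins. The attempt consists of the subsequent moves inside the piece. It succeeds when such a move reaches the other end. It fails if, before then, the game ends or a move from outside visits a new node of the piece.

Condition on the top-level table and on the contents of all other pieces. An attempt is then a strategy for the chain game, with failure counting as giving up. So (3) applies to it.

*Irregular cells.* Let $J$ be the number of $j$-jumps. Call a visited cell *irregular* if it has no successful attempt. We claim that there are at most $3(J+4)$ irregular cells.

A *seed* is a node of a lane that is first visited from outside that lane. There are at most $J+4$ seeds. Assign every other visited node of a lane to the seed of the node from which it was first reached. The nodes assigned to one seed form a tree, which meets an interval of cells.

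Suppose a cell contains no seed and lies strictly inside the interval of the seed that owns its first visited node. That seed's tree then enters the cell at one end and passes through to the other, so the attempt succeeds. Thus an irregular cell either contains a seed or is an end of a seed's interval. This proves the claim.

*Summing.* Let $G$ be the indicator that the explorer gives up. Form $V$ from the visited cells by adding $(a,1)$ for each unvisited slot $a$. The added cells form at most one interval, and their counts total at most $2FG$. Hence $r(V)\le J+5$.

Every count satisfies $c_{a,i}+1\le2K$. By (3), the attempts on cells therefore have expected cost at least

$$A\,\mathbb E\Bigl[\sum_Vc_{a,i}-2FG-6K(J+4)\Bigr].$$

An attempt on the opening or closing chain can fail, or never begin, only if $G=1$. So these two chains cost at least $2FA-2(F+1)A\,\mathbb EG$ in expectation. By (2), the $j$-jumps cost at least $20KAJ$. Adding the three contributions gives

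$$\mathbb E[\text{cost}]+(4F+2)A\,\mathbb EG\ \ge\ 2FA+KA\,\mathbb E\Bigl[\sum_V\frac{c_{a,i}}K+r(V)-29\Bigr].$$

The explorer sees the top-level table only through the cells it visits, so Lemma 1 applies. The right side is at least $(3-\varepsilon/3)FA-29KA\ge A_j$. Finally, $(4F+2)A\le2A_j$. ∎

### 4.2 Drawing a skeleton

A *drawing* of $\Gamma_j$ with rational *slope* $v$ has one column for each layer. Each slit is *labeled* by a node of that layer, and a node may label many slits. The source labels one slit, at height 0. The sink labels one slit, at height $v\tau_j$. Write $u=1+|v|$.

We draw $\Gamma_0$ with slits at heights $0$, $2u$ and $v$.

For $j\ge1$, write $\tau=\tau_j$, $\tau'=\tau_{j-1}$ and $d=100u\tau'$. A *track* of slope $v'$ for a piece draws each copy in the piece with slope $v'$, starting at the height where the previous copy ended. Padding is drawn horizontally. Put

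$$y_a=v\bigl(F+(a-1)(1-\varepsilon)K\bigr)\tau',\qquad 1\le a\le m+1.$$

**Drawing Rules.**

1. For each integer $e$ with $|e|\le\varepsilon^{-2}$, the opening chain has a track of slope $v+20e\varepsilon^2\theta u$ that starts at height $ed$.
2. For each multiple $z$ of $d$ in $[2\theta u\tau,\,4\theta u\tau]$, cell $(a,i)$ has a track of slope $v$ that starts at height $y_a+iz$.
3. For each integer $e$ with $|e|\le\varepsilon^{-2}$, the closing chain has a track of slope $v-20e\varepsilon^2\theta u$ that ends at height $v\tau+ed$.

All tracks of a piece draw the *same* copies. The heights of the slits labeled by a node depend only on $v$, the node's place in the recursion, and the counts of the cells containing it. Thus an explorer who visits a node can compute the heights of all its slits.

Opening track $e$ ends at height $y_1+ed'$, and closing track $e$ starts at height $y_{m+1}+ed'$, where $d'=d+20\varepsilon^2\theta uF\tau'$. Our parameters satisfy

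$$\max\{d',\,md,\,\varepsilon^{-2}d\}\le\varepsilon^2u\tau,\qquad \varepsilon^{-2}d'\ge6\theta u\tau,\qquad K\tau'=o(\theta\tau).\tag{4}$$

**Lemma 3.** *In a drawing of $\Gamma_j$:*

*(a) Every slit is within $2u\tau_j$ of height 0.*

*(b) Slits whose labels are joined by a toll edge differ in height by at least 1.*

*(c) Let $p$ and $q$ lie in the same or adjacent columns, with labels that are neither equal nor adjacent. Let $g$ be the level of the smallest copy containing both labels. Let $\delta$ be the distance from $y_p$ to the nearest slit in the column of $q$. Then $g\ge1$ and $|y_p-y_q|\ge D_g+\delta$.*

**Proof.** We use induction; the case $j=0$ is clear. Every slope $v'$ used in the rules has $1+|v'|\le2u$. So each smaller drawing stays within $4u\tau'$ of its starting height. These starting heights have absolute value at most $|v|\tau+o(u\tau)$, which proves (a).

In (b), the labels lie in one copy of $\Gamma_{j-1}$. In (c), they lie either in one such copy or in opposite lanes. This leaves three cases.

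- *Same copy, same track.* Apply the induction hypothesis.
- *Same copy, different tracks.* The two drawings of the copy start at least $d$ apart. So $|y_p-y_q|\ge92u\tau'$, while $\delta\le8u\tau'$ and $D_g\le\tau'$.
- *Opposite lanes.* A cell's track stays within $2Ku\tau'$ of its starting height, and $|y_{a+1}-y_a|\le Ku\tau'$. By (4), $|y_p-y_q|\ge(4-o(1))\theta u\tau$. The track with the same $i$ and $z$ as $p$ shows that $\delta\le5Ku\tau'=o(\theta u\tau)$. ∎

### 4.3 Simulating a robot

**Lemma 4.** *A robot starting at either end of a drawing of $\Gamma_\ell$ has probability at most $3/4$ of crossing it while walking at most $A_\ell/42$ inside it.*

**Proof.** We construct an explorer that simulates the robot. Whenever the robot begins a sojourn from a slit $p$, the label of $p$ will already have been visited. The sojourn takes place between two columns, and the explorer acts in the corresponding two layers.

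1. At the start, it takes every free step from the label of $p$ into the other layer.
2. For each $g\ge1$, when the robot first gets $D_g/2$ away from $p$, the explorer visits all nodes of the two layers that lie in the copy of $\Gamma_g$ containing the label of $p$, if there is one.
3. When the robot leaves through a slit $q$, the explorer steps to the label of $q$ if that label is still unvisited.

After rule 1, the explorer knows all slits in the two columns whose labels equal or are adjacent to that of $p$. This includes a neighbor across a toll edge, since it lies in the same cells.

Suppose that the robot, at height $y$, senses a slit $q$. Then $|y-y_q|\le|y-y_p|+\delta$, so

$$|y_p-y_q|\le2|y-y_p|+\delta.$$

By Lemma 3(c), either the labels of $p$ and $q$ are equal or adjacent, or rule 2 has already visited the label of $q$. So the true nearest slits are always among the known ones, and the explorer can supply every sensor reading. It also follows that rule 3 is needed only across a toll edge.

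Visiting a whole layer of a copy of $\Gamma_g$, starting from one node of that layer, costs at most $\sum_{f=1}^{g}2^{g-f}D_f\le2D_g$. So rule 2 at level $g$ costs at most $4D_g+1\le5D_g$. In a sojourn of length $w$, it is used only when $D_g\le2w$, for a total of at most $20w$. Rule 3 costs at most $w$, by Lemma 3(b).

Let the explorer give up if the robot is about to exceed length $A_\ell/42$. Its cost is then at most $A_\ell/2$. By Lemma 2, it gives up with probability at least $1/4$. ∎

### 4.4 Cost analysis

**Lemma 5.** *The shortest left-to-right path through a drawing of $\Gamma_\ell$ with slope $v$ has expected length $O((1+v^2)\tau_\ell)$.*

**Proof.** We prove the bound $\kappa_j(1+v^2)\tau_j$ for $\Gamma_j$ and every $v$, where $\kappa_0=10$ and $\kappa_j=(1+O(\theta^2))\kappa_{j-1}$. This suffices because $\ell\theta^2=O(1)$. For $j=0$ the length is at most $5u\le10(1+v^2)$.

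For $j\ge1$, condition on the top-level table. Suppose first that $|\Delta_a|\le\theta F$ for all $a$. Define the target heights

$$y_a^*=y_a+3\chi\theta u\tau+v\Delta_{a-1}\tau',\qquad\Delta_0=0.$$

A track for cell $(a,\chi)$ that started at $y_a^*$ would end exactly at $y_{a+1}^*$. Moreover $|v\Delta_{a-1}\tau'|\le\theta u\tau/2$, so some actual track starts within $d$ of $y_a^*$. Use that track in each cell of lane $\chi$.

By (4), some opening track ends within $d'$ of $y_1^*$, and some closing track starts within $d'$ of $y_{m+1}^*$. Use these as well. The vertical moves that connect the source, the chosen tracks and the sink have total length $O(\varepsilon^2u\tau)$.

This route passes through $\tau/\tau'+\Delta_m$ smaller drawings. Write their slopes as $v+\eta$, where $|\eta|\le20\theta u$. The total rise is $v\tau$, so

$$\tau'\sum\eta=-v\Delta_m\tau'+O(\varepsilon^2u\tau).$$

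Expanding the squares gives

$$\tau'\sum\bigl(1+(v+\eta)^2\bigr)=(1+v^2)\tau+(1-v^2)\Delta_m\tau'+O(\theta^2u^2\tau).\tag{5}$$

The smaller copies are independent of the table. By induction, the expected cost of crossing them is at most $\kappa_{j-1}$ times (5).

If some $|\Delta_a|$ exceeds $\theta F$, use a fixed lane and a fixed $z$ throughout. The expected cost is then $O(\kappa_{j-1}u^2\tau)$. By Fact 1, this case has probability at most $\varepsilon^2$.

Since $|\Delta_m|\le F$, Fact 1 also shows that the middle term of (5) contributes $O(\varepsilon^2u^2\tau)$ in expectation. As $u^2\le2(1+v^2)$ and $\varepsilon^2\le\theta^2$, the induction step follows. ∎

We record the properties of the construction that we need below.

**Theorem 6 (Cores).** *For all large $n$ there is a number $\beta=\Theta(\log^{5/2}n/(\log\log n)^{17/2})$ with the following property. For every rational $v$ there is a random slit scene, called a core of slope $v$, whose number of columns is fixed, independent of $v$ and at most $n$, such that:*

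*(a) Its end columns have single slits, at heights $0$ and $v$. All slits are within $2(1+|v|)$ of height 0.*

*(b) Its shortest left-to-right path has expected length $O(1+v^2)$.*

*(c) A robot starting at either end has probability at most $3/4$ of crossing it while walking at most $\beta$ inside it.*

**Proof.** By (2), $\Gamma_\ell$ has at most $2^{Ch^22^h}$ layers, for a constant $C$. Take the largest $h$ for which this is at most $n$. Then $h=\Theta(\log\log n)$ and $1/\varepsilon=\Theta(\log n/h^2)$. Divide all heights by $\tau_\ell$, and put

$$\beta=\frac{A_\ell}{42\tau_\ell}=\Theta(\theta m)=\Theta(\varepsilon^{-5/2}h^{-7/2}).$$

Lemmas 3, 5 and 4 give (a), (b) and (c), respectively. ∎

**Theorem 7 (One-Trip Lower Bound).** *Every randomized strategy $R$ has*

$$\rho(R,n,1)=\Omega\bigl(\log^{5/2}n/(\log\log n)^{17/2}\bigr).$$

**Proof.** In a core of slope 0, the first trip has expected length at least $\beta/4$, while $\mathbb EL=O(1)$. So in some scene the expectation over the robot's coins is $\Omega(\beta L)$. ∎

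## 5 A Lower Bound for $k$ Trips

From here on we use cores only through Theorem 6, applied with $\sqrt n$ in place of $n$.

### 5.1 Roads and gates

Put

$$\lambda=\lceil\log n\rceil,\qquad b=8\lambda^2,\qquad\Lambda=\lambda^{20},\qquad M=\lambda^{30},\qquad\gamma=2^{-10}.$$

Let $\mu$ be the largest perfect square with $(10M^2b)^\mu\le\sqrt n$, so that $\mu=\Theta(\log n/\log\log n)$. Let $N$ be an integer with $2^{13}\le N\le\lambda$, to be chosen later. Write $U_j=(3Mb)^j$ and $U=U_\mu$.

A *0-block* is a core. For $j\ge1$, a *$j$-block* of slope $v$ has an entry slit at height 0, an exit slit at height $vU_j$, and $N$ parallel *roads* between them.

**Block Rules.**

1. Road $i$, for $1\le i\le N$, starts at height $i\Lambda U_{j-1}$ and consists of $3M$ *$j$-segments*. A segment consists of $b$ independent $(j-1)$-blocks followed by a *gate*. Each part starts at the height where the previous part ended.
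2. On road $i$, the smaller blocks have slope $v+i/(N\sqrt\mu)$ in the first $M$ segments, slope $v$ in the middle $M$, and slope $v-i/(N\sqrt\mu)$ in the last $M$.
3. A gate has one slit in each of $2Mb+1$ columns. In an *open* gate these slits are level. In a *closed* gate the even-numbered slits are raised by $U_{j-1}$, which makes the gate passable but expensive.
4. One uniformly random road is *good*. Every other road has one closed gate, in an independent, uniformly random middle segment. All remaining gates are open.

The scene is a $\mu$-block of slope 0. It has at most $n$ columns and at most $n$ segments.

The *range* of a segment is its set of columns, and its *height* is the height at which it starts. Neither is random. All slopes have absolute value at most $\sqrt\mu$, so by induction a $j$-block stays within $3\lambda U_j$ of its entry. We obtain the following from the rules.

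**Fact 2.** *The slits of a $j$-segment are within $\lambda^4U_{j-1}$ of its height. Distinct $j$-segments with the same range differ in height by at least $\Lambda U_{j-1}$. In the middle third of a $j$-block, changing roads or passing through a closed gate costs at least $W_j=U_j/(3N\sqrt\mu)$.*

For the last statement, note that neighboring roads in the middle third are offset by $W_j+\Lambda U_{j-1}$, and that a closed gate costs $2MbU_{j-1}$.

**Lemma 8.** $\mathbb EL=O(U)$.

**Proof.** Follow the good road at every level. The slope changes along a road sum to zero, so each level raises the mean squared slope by at most $1/\mu$. The route therefore meets $U$ cores whose mean squared slope is at most 1. By Theorem 6(b), crossing them has expected cost $O(U)$.

Entering and leaving a road of a $j$-block costs at most $2N\Lambda U_{j-1}$. Over the whole route, these moves cost at most $2\mu N\Lambda U/(3Mb)\le U$. ∎

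### 5.2 What the robot can discover

Fix a deterministic robot, and stop it when its total length reaches

$$S=\gamma N\mu\beta U/500\le\lambda^5U.$$

All definitions below refer to this part of its walk.

The robot *touches* a $j$-segment $Z$ when two conditions hold. It is on a vertical line strictly inside the range of $Z$. Also, its distance to the height of $Z$ is within $\Lambda U_{j-1}/2$ of the minimum over all $j$-segments with that range. The end slits of $Z$ are not random. So by Fact 2, the robot senses nothing random in $Z$ without touching it.

A *$j$-hop* is a sojourn of length at least $\Lambda U_{j-1}/10$. A *$j$-run* is a maximal part of the walk containing no $j$-hop. Entering or leaving a road of a $j$-block requires a $j$-hop. During a $j$-run, the robot touches $j$-segments only on its own road.

A $j$-segment is *clean* if the robot first touches it on entering through one end, and then leaves through the other end within the same $j$-run.

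**Lemma 9.** *At most $61S/(\Lambda U_{j-1})$ of the touched $j$-segments are not clean.*

**Proof.** There are $H\le10S/(\Lambda U_{j-1})$ hops. By Fact 2, a hop of length $w$ touches at most $w/(\Lambda U_{j-1})+3$ segments.

At most $H$ runs touch a segment, since the first run does not. The segments touched by a run are consecutive on one road. Each segment first touched in the run is clean, except possibly the leftmost, the rightmost and the one where the run starts. The total is at most $S/(\Lambda U_{j-1})+6H$. ∎

For $j\ge1$, call a $j$-block *heavy* if more than $\gamma NM$ of its $j$-segments are touched. Call it *lucky* if all the middle segments of its good road are among the first $\gamma NM$ touched.

**Lemma 10.** *With probability $1-o(1)$, both of the following hold.*

*(a) In every $j$-segment with $j\ge2$, at most half of the $b$ blocks are lucky.*

*(b) In every clean 1-segment, the robot walks at least $b\beta/8$.*

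**Proof.** *Part (a).* Regard the first touch of a segment as an *inspection*, which reveals whether its gate is closed.

Consider one block and any strategy making at most $\gamma NM$ inspections in it. Modify the block by also closing a uniformly random middle gate of the good road. In the modified block, the identity of the good road is independent of the positions of the closed gates. The strategy behaves identically in the two blocks until it inspects the added gate, and it must inspect that gate to be lucky. So the probability of luck is at most $1/N$ times the expected number of closed gates found in the modified block.

At most $N/32$ roads receive more than $M/32$ inspections. On each road, the closed gate is found within the first $M/32$ inspections with probability at most $1/32$. So the probability of luck is at most $1/16$.

Now take any $b/2$ blocks of a segment, and condition on everything except their own choices under rule 4. For each of these blocks, let $\varphi$ be the largest conditional probability of luck over all ways of continuing its inspections. The blocks remain independent given the inspection results. An inspection changes only one $\varphi$ and does not increase it in expectation. Thus the product of the $\varphi$'s is a supermartingale, and all $b/2$ blocks are lucky with probability at most $16^{-b/2}$.

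A union bound over at most $2^b$ subsets and $n$ segments bounds the failure probability by $n2^{-b}$.

*Part (b).* Suppose the robot first touches a 1-segment by entering through one end. Watch it until some sojourn reaches length $\Lambda/10$. During this time it senses only its own road. It meets the cores of the segment in order, and each is unexplored when first entered.

By Theorem 6(c), conditionally on the past, each core is crossed during this time at cost at most $\beta$ with probability at most $3/4$. By Azuma's inequality, this happens for more than $7b/8$ cores with probability at most $\exp(-b/32)$. In a clean segment, all $b$ cores are crossed during this time. A union bound over the segments finishes the proof. ∎

### 5.3 Cost analysis

A short trip forces many blocks to be heavy at many levels. We show that the search costs of the different levels add up.

**Lemma 11.** *If (a) and (b) of Lemma 10 hold, then the stopped walk contains no complete trip of length at most $\sqrt\mu\,U/(30N)$.*

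**Proof.** Suppose it contains such a trip. Say that a block is *crossed* if some part of the walk goes from one of its ends to the other using only its slits. Let $Y_j$ be the number of crossed $j$-blocks, and let $Q_j$ be the number of those that are heavy. Put $T_j=U/U_j$.

*Many blocks are heavy.* Fix $1\le j<\mu$. The $(j+1)$-segments have $T_j/b$ distinct ranges, and there are at most $10S/(\Lambda U_j)\le T_j/(2b)$ hops of level $j+1$. So in at least half of these ranges, the trip passes through a single segment and crosses all its blocks. By (a), the trip crosses at least $T_j/4$ $j$-blocks that are not lucky.

If such a block is not heavy, some middle segment of its good road is never touched. In the middle third of that block, the trip must then change roads or pass through a closed gate. By Fact 2, it spends at least $W_j$ in sojourns whose first and last slits lie in this block but in no common smaller block. Different blocks, of the same or different levels, are charged for different sojourns.

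Since $W_jT_j=U/(3N\sqrt\mu)$, we get

$$\frac{\sqrt\mu\,U}{30N}\ \ge\ \frac U{3N\sqrt\mu}\sum_{j=1}^{\mu-1}\Bigl(\frac14-\frac{Q_j}{T_j}\Bigr),$$

and therefore

$$\sum_{j=1}^{\mu-1}\frac{Q_j}{T_j}\ge\frac\mu8.\tag{6}$$

*Many 1-segments are clean.* Let $C_j$ be the number of clean $j$-segments. A crossed $j$-block contains at least $3M$ touched $j$-segments, and a heavy one contains more than $\gamma NM$. Since $\gamma N\ge8$, Lemma 9 gives

$$C_j\ge3MY_j+\tfrac12\gamma NMQ_j-\frac{61S}{\Lambda U_{j-1}}.$$

Every block in a clean $(j+1)$-segment is crossed, so $Y_j\ge bC_{j+1}$. Put $f_j=bC_j/T_{j-1}$. Since $T_{j-1}=3MbT_j$, we obtain

$$f_j\ge f_{j+1}+\frac{\gamma N}6\cdot\frac{Q_j}{T_j}-\frac{61bS}{\Lambda U}\qquad(1\le j<\mu).$$

The error terms sum to $o(1)$. By (6), $f_1\ge\gamma N\mu/48-o(1)\ge\gamma N\mu/50$.

By (b), the robot has walked at least

$$\frac{C_1b\beta}8=\frac{f_1U\beta}8\ge\frac{\gamma N\mu\beta U}{400}>S,$$

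which is a contradiction. ∎

**Theorem 12 (Search–Quality Lower Bound).** *There is a constant $c_0>0$ such that the following holds for all large $n$ and all $1\le\alpha\le c_0\sqrt{\log n/\log\log n}$. For every randomized strategy there is a scene in which, with probability at least $1/2$, the robot completes no trip of length at most $\alpha L$ before its total distance reaches*

$$\frac{c_0\,L\log^4n}{\alpha\,(\log\log n)^{10}}.$$

**Proof.** By Lemma 8 and Markov's inequality, there is a constant $C\ge1$ such that $L\le CU$ with probability at least $3/4$. Choose

$$N=\left\lfloor\frac{\sqrt\mu}{30C\alpha}\right\rfloor.$$

If $c_0$ is small enough, then $2^{13}\le N\le\lambda$. Whenever $L\le CU$, we have $\alpha L\le\sqrt\mu\,U/(30N)$ and

$$S=\Omega\!\left(\frac{\mu^{3/2}\beta L}\alpha\right)=\Omega\!\left(\frac{L\log^4n}{\alpha(\log\log n)^{10}}\right).$$

By Lemmas 10 and 11, the stated event has probability at least $3/4-o(1)$ over the scene and the robot's coins. Averaging gives a fixed scene. ∎

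**Corollary 13 ($k$-Trip Lower Bound).** *For every randomized strategy $R$ and every $k\ge1$,*

$$\rho(R,n,k)=\Omega\!\left(\min\left\{\sqrt{\frac{\log n}{\log\log n}},\ \frac{\log^2n}{\sqrt k\,(\log\log n)^5}\right\}\right).$$

*In particular, a constant cumulative ratio requires $k=\Omega(\log^4n/(\log\log n)^{10})$.*

**Proof.** Let $\alpha$ be $c_0$ times the displayed minimum. If $\alpha<1$, the claim follows from $\rho\ge1$. Otherwise apply Theorem 12. With probability at least $1/2$, either all $k$ trips are longer than $\alpha L$, or their total length is at least $c_0L\log^4n/(\alpha(\log\log n)^{10})$. In both cases the total is $\Omega(k\alpha L)$. ∎

## 6 Conclusion and Open Problems

Randomization cannot bring the first-trip ratio of a tactile robot below $\tilde\Omega(\log^{5/2}n)$. Nor can it shorten the $n$-trip learning period of Blum and Chalasani below $\tilde\Omega(\log^4n)$ trips.

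The main open question is whether the exponents $5/2$ and $4$ can be raised. Theorem 12 also stops at quality roughly $\sqrt{\log n}$, because each level needs several roads. Extending it to larger $\alpha$ would give the bound $\tilde\Omega(\log^2n/\sqrt k)$ for smaller $k$, with the same dependence on $k$ as in the deterministic case. Finally, our scenes are very tall, and we do not know whether the same bounds hold when $L=O(n)$.
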